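\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{url}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathrm{E}}

\title{\bf An Elementary Proof of Asymptotic Normality for Plug-in Estimators of Generalized Shannon's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Shannon's entropy is finite for every distribution on a countable alphabet. Zhang and Shi (2022) stated that its plug-in estimator is asymptotically normal, whatever the distribution. This paper gives a short, self-contained proof. An exact identity reduces the estimation error to an average of bounded independent variables and a remainder. The remainder is controlled by the inequality $\ln t\le t-1$ and the variance of a sample proportion. The proof needs no truncation of the alphabet, tail estimate, fractional moment bound, or multivariate limit theorem. It also corrects a misplaced bracket in the stated variance.
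\end{abstract}

\section{Introduction}

Shannon's entropy \cite{shannon} is the standard measure of uncertainty for categorical data, and it is commonly estimated by plugging in the sample proportions. On an infinite alphabet, however, it may be infinite, and the normal law for its plug-in estimator \cite{paninski,zz} requires conditions on the tail. Zhang \cite{zhang} introduced generalized Shannon's entropy (GSE), which is always finite. The main theorem of Zhang and Shi \cite{zs} says that the plug-in estimator of GSE is asymptotically normal under every distribution. The bias and variance of this estimator are the subject of a recent dissertation \cite{thesis}.

The argument in \cite{zs} checks the tail conditions of \cite{zz} for a reweighted distribution, computes a variance by the multivariate delta method on $K$ letters, and lets $K\to\infty$. It thus rests on the normal law for Shannon's entropy on infinite alphabets. It also leaves a step open, since that law concerns the proportions of an independent sample, and the reweighted sample proportions are not of this kind.

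The closest work in method is that of Grabchak and Zhang \cite{gz}, refined by Yu and Miao \cite{ym}. They treat additive indices $\sum_k f(p_k)$ with $f'$ H\"older continuous, by separating a linear term from a Taylor remainder and bounding the latter through fractional moments of the binomial distribution. We use the same classical separation. GSE is not given in additive form, but we show that a suitable choice of $f$ turns its estimation error into that of a single additive index, up to a factor tending to one and an explicit second-order term. We then bound the remainders directly by $\sum_k(\hat p_k-p_k)^2$. The only limit theorems used for the main result are the one-dimensional central limit theorem and Slutsky's theorem.

Section 2 gives the definitions and results. Section 3 explains the correction to the variance and its effect on confidence intervals. Section 4 compares the proof with the other available routes, and Section 5 contains the proofs.

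\section{Main Results}

Let $\mathbf p=\{p_k;k\ge1\}$ be a distribution on a countable alphabet $\mathscr Z=\{z_k;k\ge1\}$. Some $p_k$ may be zero, so finite alphabets are included, and $0\ln0=0$. Fix an order $m\ge2$, which need not be an integer. Definition \ref{def-gse} is from \cite{zhang}, and Definition \ref{def-plugin} is from \cite{zs}.

\begin{Definition}[GSE]\label{def-gse}
The GSE of order $m$ is
$$
H_m=-\sum_{k\ge1}p_{m,k}\ln p_{m,k},\qquad\text{where}\quad p_{m,k}=\frac{p_k^m}{S},\quad S=\sum_{i\ge1}p_i^m .
$$
\end{Definition}

The series converges because $x^{m-1}\ln x$ is bounded on $(0,1]$ and $\sum_kp_k=1$.

\begin{Definition}[Plug-in estimator of GSE]\label{def-plugin}
Given an independent and identically distributed (iid) sample $Z_1,\dots,Z_n$ from $\mathbf p$, put $\hat p_k=n^{-1}\sum_{i=1}^n1[Z_i=z_k]$ and
$$
\hat H_m=-\sum_{k\ge1}\hat p_{m,k}\ln\hat p_{m,k},\qquad\text{where}\quad\hat p_{m,k}=\frac{\hat p_k^m}{\sum_{i\ge1}\hat p_i^m}.
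$$
\end{Definition}

\begin{Theorem}\label{thm}
For every distribution $\mathbf p$ on a countable alphabet and every $m\ge2$,
$$
\sqrt n\,\bigl(\hat H_m-H_m\bigr)\xrightarrow{d}N(0,\sigma_m^2),
$$
where $N(0,0)$ means the point mass at zero and
\begin{equation}\label{sigma}
\sigma_m^2=\sum_{k:\,p_k>0}\frac{m^2}{p_k}\bigl(p_{m,k}\ln p_{m,k}+p_{m,k}H_m\bigr)^2<\infty .
\end{equation}
\end{Theorem}

\begin{Corollary}\label{cor-infinite}
If $\mathbf p$ has infinite support, then $\sigma_m>0$ and
$$
\frac{\sqrt n\,\bigl(\hat H_m-H_m\bigr)}{\hat\sigma_m}\xrightarrow{d}N(0,1),
$$
where
$$
\hat\sigma_m^2=\sum_{k:\,\hat p_k>0}\frac{m^2}{\hat p_k}\bigl(\hat p_{m,k}\ln\hat p_{m,k}+\hat p_{m,k}\hat H_m\bigr)^2 .
$$
The ratio may be defined arbitrarily when $\hat\sigma_m=0$.
\end{Corollary}

\begin{Corollary}\label{cor-finite}
The conclusions of Corollary \ref{cor-infinite} also hold if $\mathbf p$ has finite support and is not uniform on it.
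\end{Corollary}

These are Theorem 1 and Corollaries 1 and 2 of \cite{zs}, with the variance corrected as explained next.

\section{Confidence Intervals}

Under either corollary, $\hat H_m\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma_m/\sqrt n$ covers $H_m$ with probability tending to $1-\alpha$, where $\Phi$ is the standard normal distribution function. The form of the variance matters here. The arXiv version of \cite{zs} prints it as
\begin{equation}\label{printed}
\sum_{k}\left[\frac{m^2}{p_k}\bigl(p_{m,k}\ln p_{m,k}+p_{m,k}H_m\bigr)\right]^2,
\end{equation}
with $m^2/p_k$ inside the square. Each term of (\ref{printed}) is $m^2/p_k\ge4$ times the corresponding term of (\ref{sigma}). By Theorem \ref{thm}, therefore, (\ref{printed}) is not the limiting variance unless both vanish.

Formula (\ref{sigma}) is the one that the calculation in \cite{zs} yields. With $g$ as in (\ref{fg}) below, the partial derivatives displayed there equal $g(p_i)-g(p_K)$. Their quadratic form in the multinomial covariance matrix is $\sum_kp_kg(p_k)^2-\bigl(\sum_kp_kg(p_k)\bigr)^2$, which equals (\ref{sigma}) by Lemma \ref{lem-identity}.

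\begin{Example}[Geometric distribution]
Let $p_k=2^{-k}$ and $m=2$. Then $p_{2,k}=3\cdot4^{-k}$ and $\ln p_{2,k}+H_2=(4/3-k)\ln4$, so
$$
\sigma_2^2=16(\ln2)^2\sum_{k\ge1}(3k-4)^2\,8^{-k}=\frac{1408}{343}(\ln2)^2\approx1.97 .
$$
Formula (\ref{printed}) gives $\frac{256}{3}(\ln2)^2\approx41.0$, which overstates the standard deviation by a factor of about $4.6$.
\end{Example}

\section{Discussion}

Besides the argument of \cite{zs}, a proof of Theorem \ref{thm} can be assembled from the tools of \cite{gz}. One writes $H_m=\ln S-(m/S)\sum_kp_k^m\ln p_k$ and checks that $x^m$ and $x^m\ln x$ have $\beta$-H\"older derivatives for some $\beta\in(1/2,1]$. One then linearizes both sums, using a Taylor lemma and the moment bound $\E|\hat p_k-p_k|^{1+\beta}\le4p_kn^{-\beta}$ (see \cite[Lemmas 4.3 and 4.4]{ym}). Joint normality and the bivariate delta method finish the argument. For $m=2$, the order recommended in \cite{zs}, the derivative of $x^2\ln x$ is not Lipschitz, so this route requires $\beta<1$.

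The proof below removes two parts of that route. First, Lemma \ref{lem-identity} replaces the joint limit, the delta method and the covariance calculation with one identity, in which $\sigma_m^2$ appears directly as a second moment. Second, Lemma \ref{lem-remainder} replaces the H\"older and fractional moment estimates with $\ln t\le t-1$, the inequality that underlies the familiar chi-square bound on the remainder for Shannon's entropy \cite{paninski}. The only random quantity left to estimate is $\sum_k(\hat p_k-p_k)^2$. Its mean is at most $1/n$ for every distribution, which explains why the tail of $\mathbf p$ plays no role. For $m=2$ the remainder bound is also sharper, of order $(\ln n)/n$ rather than $n^{-\beta}$.

\section{Proofs}

Let $T=\sum_k\hat p_k^m/S>0$. For $0<x\le1$ define
\begin{equation}\label{fg}
\begin{aligned}
f(x)&=\frac{x^m}{S}\left(1-H_m-\ln\frac{x^m}{S}\right),\\
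g(x)=f'(x)&=-\frac{mx^{m-1}}{S}\left(H_m+\ln\frac{x^m}{S}\right),
\end{aligned}
\end{equation}
and set $f(0)=g(0)=0$. Both functions are continuous on $[0,1]$. In particular $g$ is bounded and $|f(x)|\le x\max|g|$, so all series below converge absolutely. Let $W_i=g(p_k)$ when $Z_i=z_k$. We use two lemmas.

\begin{Lemma}[An exact identity]\label{lem-identity}
The $W_i$ are iid and bounded, with mean $0$ and variance $\sigma_m^2$, and
\begin{equation}\label{identity}
T\bigl(\hat H_m-H_m\bigr)=\frac1n\sum_{i=1}^nW_i+R,
\end{equation}
where
\begin{equation}\label{R}
R=(T\ln T-T+1)+\sum_k\int_{p_k}^{\hat p_k}\bigl[g(x)-g(p_k)\bigr]\,dx .
\end{equation}
\end{Lemma}

\begin{Lemma}[The remainder]\label{lem-remainder}
As $n\to\infty$, $\E(T-1)^2=O(1/n)$ and $\E|R|=O((\ln n)/n)$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem-identity}]
The $W_i$ are iid by construction and bounded because $g$ is. From $p_kg(p_k)=-m(p_{m,k}\ln p_{m,k}+p_{m,k}H_m)$ we get
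$$
\E W_1=\sum_kp_kg(p_k)=0,\qquad \E W_1^2=\sum_kp_kg(p_k)^2=\sigma_m^2 .
$$
Since $p_k^m/S=p_{m,k}$ and $\hat p_k^m/S=T\hat p_{m,k}$,
$$
\sum_kf(p_k)=1,\qquad\sum_kf(\hat p_k)=T\bigl(1-H_m-\ln T+\hat H_m\bigr).
$$
Subtracting these gives
$$
T\bigl(\hat H_m-H_m\bigr)=(T\ln T-T+1)+\sum_k\int_{p_k}^{\hat p_k}g(x)\,dx .
$$
This is (\ref{identity}), because $\sum_k(\hat p_k-p_k)g(p_k)=\sum_k\hat p_kg(p_k)=n^{-1}\sum_iW_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-remainder}]
Put $d_k=|\hat p_k-p_k|$ and $D=\sum_kd_k^2$. Then
$$
\sum_kd_k\le2,\qquad d_k\le\sqrt D,\qquad\E D=\sum_k\frac{p_k(1-p_k)}{n}\le\frac1n .
$$
Since $m\ge2$, the mean value theorem gives
$$
|T-1|\le\frac mS\sum_k(p_k+\hat p_k)\,d_k\le\frac{2m}{S}\sqrt D,
$$
which proves the first claim. The inequality $\ln t\le t-1$, at $t=1/T$ and at $t=T$, gives
$$
0\le T\ln T-T+1\le(T-1)^2\le\frac{4m^2}{S^2}D .
$$

It remains to bound the integrals in (\ref{R}). For $0<u\le1$,
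$$
|g'(u)|=\frac{mu^{m-2}}{S}\left|(m-1)\left(H_m+\ln\frac{u^m}{S}\right)+m\right|\le C(1-\ln u),
$$
where $C$ depends only on $m$, $S$ and $H_m$. The right side is positive and decreasing in $u$. Hence, if $d_k>0$ and $x$ lies between $p_k$ and $\hat p_k$,
\begin{align*}
|g(x)-g(p_k)|&\le C\int_0^{d_k}(1-\ln u)\,du\\
&=Cd_k(2-\ln d_k)\le C\left[(1+\ln n)\,d_k+\frac1n\right].
\end{align*}
The last step is $\ln t\le t-1$ at $t=1/(nd_k)$. Multiplying by $d_k$ and summing over $k$, we obtain
$$
|R|\le\frac{4m^2}{S^2}D+C\left[(1+\ln n)\,D+\frac2n\right].
$$
The second claim follows from $\E D\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Lemma \ref{lem-identity} and the central limit theorem, $n^{-1/2}\sum_iW_i\xrightarrow{d}N(0,\sigma_m^2)$. By Lemma \ref{lem-remainder} and Markov's inequality, $\sqrt n\,R\xrightarrow{p}0$ and $T\xrightarrow{p}1$. Multiply (\ref{identity}) by $\sqrt n/T$ and apply Slutsky's theorem.
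\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor-infinite} and \ref{cor-finite}]
By (\ref{sigma}), $\sigma_m=0$ forces $p_{m,k}=e^{-H_m}$ whenever $p_k>0$, so that $\mathbf p$ is uniform on a finite set. Thus $\sigma_m>0$ in both corollaries. By Theorem \ref{thm} and Slutsky's theorem, it suffices to show $\hat\sigma_m^2\xrightarrow{p}\sigma_m^2$.

The function
$$
G(x,s,h)=\left[\frac{mx^{m-1}}{s}\left(h+\ln\frac{x^m}{s}\right)\right]^2,\qquad G(0,s,h)=0,
$$
is continuous, hence uniformly continuous, on $[0,1]\times[S/2,2S]\times[H_m-1,H_m+1]$. We have $\hat\sigma_m^2=\sum_k\hat p_kG(\hat p_k,TS,\hat H_m)$ and $n^{-1}\sum_iW_i^2=\sum_k\hat p_kG(p_k,S,H_m)$. Since $\sup_kd_k\le\sqrt D\xrightarrow{p}0$, $T\xrightarrow{p}1$ and $\hat H_m\xrightarrow{p}H_m$,
$$
\left|\hat\sigma_m^2-\frac1n\sum_{i=1}^nW_i^2\right|\le\sup_k\bigl|G(\hat p_k,TS,\hat H_m)-G(p_k,S,H_m)\bigr|\xrightarrow{p}0 .
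$$
Finally, $n^{-1}\sum_iW_i^2\xrightarrow{p}\sigma_m^2$ by the law of large numbers.
\end{proof}

\end{document}
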